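# The Exact Worst-Case Rate of Gradient Methods for Exponentially Weighted Quadratics, with Application to Multitask RLS over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized multitask recursive least squares (RLS) can avoid matrix inversion by taking one gradient step per time slot, at the price of slow convergence. We ask how much of the lost speed any gradient method can recover. We consider quadratic costs with forgetting factor $\lambda$ and condition number at most $\kappa$, where every slot replenishes the strong convexity lost to forgetting. For this class we determine the best dimension-free worst-case rate of deterministic methods that use one round of gradient evaluations per slot. The rate is exact for all $\lambda$ and $\kappa$: a sequence of rank-one updates gives the lower bound, and decentralized multistep methods approach it. The optimal time constant has order $\sqrt\kappa+(1-\lambda)\kappa$ for $\kappa\ge2$. The best fixed gradient step can be beaten by a factor of at most $4/(1-\lambda)$, and the constant 4 is sharp. For methods confined to the span of their gradients, the lower bound holds with $\kappa-25$ in place of $\kappa$, over order $\kappa$ slots, on a network with one sample per node and slot. With $l_1$ regularization and $\lambda\ge3/4$, a soft-thresholding method attains the optimal order without the replenishment assumption.

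## I. Introduction

In multitask estimation over a network, each node learns its own weight vector and borrows information from neighbors with similar tasks. Cao and Liu [1] posed this as an RLS problem with graph and $l_1$ penalties, and gave two decentralized online algorithms. Their ADMM algorithm inverts a matrix at every node in every slot. Their subgradient method needs only a matrix-vector product, but was several times slower in their experiments. This raises the question of how far the second algorithm can be improved while keeping one gradient per slot.

For a fixed quadratic with condition number $\kappa$, momentum reduces the time constant from order $\kappa$ to order $\sqrt\kappa$, which is optimal [2], [3]. Arbitrary time variation can destroy such gains, as it does for gossip matrices [4]. For a drifting minimizer, [5] gives a tracking lower bound of order $\sqrt\kappa$ and a bound of order $\kappa$ for gradient descent. Acceleration has been recovered when changes are rare [6], when the costs only decrease [7], and when gossip matrices vary slowly [8]. The first-order sensitivity of Chebyshev methods to Hessian drift is studied in [9]. For exponentially discounted costs, [10] analyzes gradient descent.

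The Hessian in RLS varies in a different way. A single sample can raise it abruptly in any direction, but it can fall by no more than the forgetting factor $\lambda$. We know of no earlier determination of the optimal rate under this one-sided constraint. Our contributions are the following.

- We define a rate $q_*(\lambda,\kappa)$ through an explicit Rayleigh quotient. On quadratic costs satisfying Assumptions 1 and 2 below, no deterministic gradient method has a better dimension-free rate.
- We realize the hard instance as a network problem of [1]. This version applies to span methods over order $\kappa$ slots and loses an additive constant in $\kappa$.
- Under the same assumptions, we attain every rate above $q_*$ with one broadcast and one matrix-vector product per node and slot. The guarantee allows noise and a moving minimizer.
- For the $l_1$-regularized problem with $\lambda\ge3/4$, we attain the optimal order of the time constant under Assumption 1 alone.

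All bounds are for worst-case data. Algorithms that work directly with the regressors or invert matrices, including the ADMM of [1], are not subject to the lower bounds.

Section II states the problem and defines $q_*$. Section III proves the lower bounds, and Section IV develops the matching method. Section V treats sparsity, Section VI evaluates the bounds numerically, and Section VII concludes.

## II. The Statement of the Problem

### A. The Cost and the Class of Methods

Each node $n=1,\dots,N$ has a neighbor set $\Omega_n$ and receives $u_n(t)\in\mathbb R^M$ and $d_n(t)\in\mathbb R$ in slot $t$. The estimator of [1] at time $t$ minimizes
$$\sum_n\sum_{s\le t}\lambda^{t-s}\big(d_n(s)-u_n(s)^{\mathsf T}w^{(n)}\big)^2+\beta\sum_n\sum_{l\in\Omega_n}\|w^{(n)}-w^{(l)}\|^2+\gamma\sum_n\|w^{(n)}\|_1 .$$
We allow $0<\lambda\le1$ and $\gamma\ge0$, and write $\varepsilon=1-\lambda$. Let
$$R_n(t)=\sum_{s\le t}\lambda^{t-s}u_n(s)u_n(s)^{\mathsf T},\qquad p_n(t)=\sum_{s\le t}\lambda^{t-s}d_n(s)u_n(s).$$
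After stacking the node vectors, half of the cost equals, up to a constant,
$$\tfrac12w^{\mathsf T}A_tw-p_t^{\mathsf T}w+\tfrac\gamma2\|w\|_1,\qquad A_t=\operatorname{diag}\big(R_n(t)\big)+2\beta\,\mathcal L\otimes I, \tag{1}$$
where $\mathcal L$ is the graph Laplacian. For any data, $A_{t+1}\succeq\lambda A_t$. We use two assumptions, each for all $t\ge1$.

**Assumption 1.** $\mu I\preceq A_t\preceq LI$, where $\mu>0$ and $\kappa=L/\mu>1$.

**Assumption 2.** $A_{t+1}-\lambda A_t\succeq(1-\lambda)\mu I$.

Assumption 2 asks each slot to contribute a strongly convex term, as in [10]. In a network, this excitation may be supplied jointly by the nodes. Unlike [10], we bound only the accumulated Hessian from above. Let $\mathcal C$ be the class of all sequences $(A_t,p_t)$, in any finite dimension, with symmetric $A_t$ satisfying both assumptions.

A *gradient method* starts from $w_0$ and knows $\lambda,\mu,L,\gamma$. In slot $t$ it chooses a fixed number $k$ of points $x$ simultaneously, receives $A_tx-p_t$ for each, and outputs $w_t$. Its choices are arbitrary deterministic functions of the earlier answers. A *span method* keeps all its points in $w_0$ plus the span of the answers received. Our algorithms use $k=1$.

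Until Section V we take $\gamma=0$. Let $w_t^*$ minimize (1). Put $w_0^*=w_0$ and $\delta_t=\|w_t^*-w_{t-1}^*\|$. A method *has rate* $q\in(0,1)$ if
$$\|w_T-w_T^*\|\le C\sum_{t=1}^Tq^{T-t+1}\delta_t \tag{2}$$
throughout $\mathcal C$, with $C$ independent of $T$, the instance and the dimension. We call $\tau=q/(1-q)$ the *time constant*. The subgradient method of [1] is gradient descent when $\gamma=0$. Its best step gives $q=(\kappa-1)/(\kappa+1)$, that is, $\tau=(\kappa-1)/2$.

### B. The Critical Rate

For a nonzero real vector $y=(y_0,\dots,y_m)$, define
$$E_y(z)=\sum_{i,j}y_iy_jz^{|i-j|},\qquad D_y(z)=\sum_{i,j}y_iy_j\lambda^{-\min(i,j)}z^{|i-j|},$$
$$P_y(z)=\|y\|^2\frac{1+z}{1-z}-E_y(z).$$
With the supremum taken over all $m$ and $y$, set
$$K_\lambda(q)=\sup\frac{P_y(q)}{D_y(q)},\qquad q_*(\lambda,\kappa)=\inf\{q\in(0,1):K_\lambda(q)>\kappa-1\}. \tag{3}$$
We need the following classical facts [11].

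**Lemma 1.** Let $0<\rho<1$ and $Q=(\rho^{|i-j|})_{i,j=0}^m$. Then
$$x^{\mathsf T}Qx=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_jx_je^{\mathrm ij\theta}\Big|^2\frac{1-\rho^2}{|1-\rho e^{\mathrm i\theta}|^2}\,d\theta\ \ge\ \frac{1-\rho}{1+\rho}\|x\|^2,$$
$$x^{\mathsf T}Q^{-1}x=x_m^2+\sum_{j<m}\frac{(x_j-\rho x_{j+1})^2}{1-\rho^2}.$$

With $\rho=q\sqrt\lambda$ and $x_j=\lambda^{-j/2}y_j$, we have $D_y(q)=x^{\mathsf T}Qx>0$. Writing $D_y(q)=y^{\mathsf T}\Gamma y$, we obtain
$$b^{\mathsf T}\Gamma^{-1}b=\lambda^mb_m^2+\sum_{j<m}\lambda^j\frac{(b_j-\lambda qb_{j+1})^2}{1-\lambda q^2}. \tag{4}$$

**Lemma 2.** Let $\Psi(q)=q/[(1-q)(1-\lambda q^2)]$. Then $2\Psi\le K_\lambda\le8\Psi$, and $K_\lambda/\Psi\to8$ as $(\lambda,q)\to(1,1)$.

*Proof.* Lemma 1 gives $P_y(q)\le4q\|y\|^2/(1-q^2)$ and $D_y(q)\ge\|y\|^2(1-\rho)/(1+\rho)$. Since $\rho\le q$,
$$K_\lambda(q)\le\frac{4(1+\rho)^2}{1+q}\Psi(q)\le8\Psi(q). \tag{5}$$

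For the other direction, take $m\ge1$ and define $y$ by
$$\sum_jy_jz^j=(1-\lambda qz)\sum_{j=0}^{m-1}(-\sqrt\lambda\,z)^j. \tag{6}$$
The integral in Lemma 1 gives $D_y(q)=m(1-\lambda q^2)$. For $m=1$,
$$\frac{P_y(q)}{D_y(q)}=2(1+\lambda^2q^2)\Psi(q)+\frac{2\lambda q^2}{1-\lambda q^2}\ge2\Psi(q). \tag{7}$$
For fixed $m$ and $(\lambda,q)\to(1,1)$, we have $\|y\|^2\to4m-2$, while $E_y(q)$ stays bounded. Hence $P_y/(D_y\Psi)\to8-4/m$, and $m$ is arbitrary. ∎

The function $\Psi$ increases continuously from $0$ to $\infty$, so $0<q_*<1$. Each quotient in (3) is continuous in $q$ and is at most $\kappa-1$ for $q<q_*$. Together with Lemma 2, this gives
$$K_\lambda(q_*)\le\kappa-1,\qquad \frac{\kappa-1}8\le\Psi(q_*)\le\frac{\kappa-1}2. \tag{8}$$

## III. The Lower Bound

### A. Construction of the Regressors

As in the classical chain constructions [2], [3], [12], we let each slot reveal one new direction. The new difficulty is that old links of the chain fade. Each regressor must therefore both extend the chain and compensate for that fading.

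Scale so that $\mu=1$, translate so that $w_0=0$, and put $q=q_*$. Let $e_0,\dots,e_T$ be orthonormal, and let $\mathcal E_t=\operatorname{span}(e_0,\dots,e_t)$. Define
$$v_0=e_0,\qquad v_t=qv_{t-1}+\sqrt{1-q^2}\,e_t,\qquad r_t=v_t-v_{t-1}.$$
Then $\langle v_s,v_t\rangle=q^{|s-t|}$. The regressors are
$$u_1=\frac{\sqrt q}{1-q}\,r_1,\qquad u_t=\frac{\sqrt q}{1-q}\cdot\frac{r_t-\lambda q\,r_{t-1}}{\sqrt{1-\lambda q^2}}\quad(t\ge2). \tag{9}$$
Set $B_0=0$, $B_t=\lambda B_{t-1}+u_tu_t^{\mathsf T}$ and $A_t=I+B_t$. Assumption 2 holds by construction.

**Lemma 3.** Let $\mathcal F_t=\mathcal E_t\cap v_t^\perp$. For $1\le t\le T$:

(a) $A_t\preceq\kappa I$;

(b) $\mathcal F_{t-1}\subset\mathcal F_t$ and $A_t\mathcal E_{t-1}\subset\mathcal F_t$.

*Proof.* (a) We have $\|r_s\|^2=2(1-q)$ and $\langle r_s,r_{s+j}\rangle=-q^{j-1}(1-q)^2$ for $j\ge1$. Thus, for $y=(y_0,\dots,y_{t-1})$,
$$\frac q{(1-q)^2}\Big\|\sum_jy_jr_{t-j}\Big\|^2=P_y(q).$$
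Given $x$, put $b_j=\langle x,r_{t-j}\rangle$. By (9), (4) and the Cauchy–Schwarz inequality,
$$x^{\mathsf T}B_tx=\frac q{(1-q)^2}\,b^{\mathsf T}\Gamma^{-1}b=\frac q{(1-q)^2}\max_y\frac{(y^{\mathsf T}b)^2}{D_y(q)}\le K_\lambda(q)\|x\|^2 .$$
Now apply (8).

(b) The projection of $v_t$ onto $\mathcal E_{t-1}$ is $qv_{t-1}$. This gives the first inclusion, and also $B_{t-1}v_t=qB_{t-1}v_{t-1}$. Next,
$$\langle r_t,v_t\rangle=1-q,\qquad\langle r_t-\lambda qr_{t-1},v_t\rangle=(1-q)(1-\lambda q^2).$$
Induction therefore gives $B_tv_t=qr_t/(1-q)$. It follows that $A_tv_t=(v_t-qv_{t-1})/(1-q)$, which is a multiple of $e_t$. For $x\in\mathcal E_{t-1}$ we thus have $A_tx\in\mathcal E_t$ and $\langle A_tx,v_t\rangle=0$. ∎

### B. Analysis of an Arbitrary Gradient Method

Given $\delta_1,\dots,\delta_T\ge0$, put
$$w_t^*=\sum_{s\le t}\delta_sv_{s-1}\in\mathcal E_{t-1},\qquad p_t=A_tw_t^*.$$
By Lemma 3, a query in $\mathcal F_{t-1}$ during slot $t$ has its answer in $\mathcal F_t$. Since $\mathcal F_0=\{0\}$, a span method has $w_T\perp v_T$, whereas
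$$\langle w_T^*,v_T\rangle=\sum_{t\le T}q^{T-t+1}\delta_t. \tag{10}$$

To remove the span restriction we use the resisting oracle of [2]. Choose an orthonormal basis $\phi_1,\dots,\phi_{T+1}$ of $\mathcal E_T$ such that $\phi_1,\dots,\phi_t$ span $\mathcal F_t$ and $\phi_{T+1}=v_T$. We build an isometry $U:\mathcal E_T\to\mathbb R^d$, with $d=(k+1)T+2$, while the method runs. The final instance has Hessians $I+UB_tU^{\mathsf T}$ and minimizers $Uw_t^*$, both held constant after time $T$.

After the queries of slot $t$, choose the unit vector $U\phi_t$ orthogonal to all queries so far and to the earlier $U\phi_s$. At the end, choose $U\phi_{T+1}$ in the same way and also orthogonal to $w_T$. The dimension permits these choices.

Every query $x$ of slot $t$ then satisfies $U^{\mathsf T}x\in\mathcal F_{t-1}$. Its answer is
$$(x-UU^{\mathsf T}x)+UA_t(U^{\mathsf T}x-w_t^*).$$
By Lemma 3, this depends on $U$ only through $U\phi_1,\dots,U\phi_t$. The answers are therefore consistent with all later choices. Since $w_T\perp Uv_T$, equation (10) yields the following result.

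**Theorem 1.** Let $\gamma=0$. For every gradient method, every $T\ge1$ and all $\delta_1,\dots,\delta_T\ge0$, some instance in $\mathcal C$ of dimension $(k+1)T+2$ has these drifts and satisfies
$$\|w_T-w_T^*\|\ge\sum_{t=1}^Tq_*^{\,T-t+1}\delta_t .$$

### C. Realization over a Network

We now produce the term $I$ in $A_t=I+B_t$ from the multitask coupling, using one sample per node and slot. Rescaling the regressors reduces any $\beta>0$ to $2\beta=1$. Let $\kappa\ge72$ and set
$$\kappa_0=\kappa-25,\qquad M=\lfloor(\kappa_0-3)/12\rfloor,\qquad J=6M.$$

Take a complete graph on $J$ nodes and attach two leaves to node 1. Assign each coordinate vector $e_i$ of $\mathbb R^M$, $0\le i<M$, to six of the $J$ nodes. Such a node receives the regressor $\sqrt Je_i$ in slot 1 and $\sqrt{\varepsilon J}e_i$ afterwards, so its correlation matrix is always $Je_ie_i^{\mathsf T}$. Both leaves receive the regressors (9) with $q=q_*(\lambda,\kappa_0)$ for $t<M$, and zero afterwards. The network Hessian is then a constant matrix $H$ plus a block $B_t$ at each leaf.

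To bound $H$ below, consider one coordinate. Let $\bar x$ be its mean over the complete graph, and let $V=\sum_{n\le J}(x_n-\bar x)^2$. The edges of the complete graph contribute $JV$. Each of the six assigned nodes satisfies
$$\tfrac J2(x_n-\bar x)^2+Jx_n^2\ge\tfrac J3\bar x^2.$$
The complete graph and its data therefore contribute at least
$$\tfrac J2V+2J\bar x^2\ \ge\ \sum_{n\le J}x_n^2+\tfrac J3V+J\bar x^2\ \ge\ \sum_{n\le J}x_n^2+\tfrac J4x_1^2 .$$
Each leaf $l$ satisfies $(x_l-x_1)^2+\frac J8x_1^2\ge\frac J{J+8}x_l^2$. Hence $H\succeq\mu I$ with $\mu=J/(J+8)$, and Assumption 2 follows.

For the upper bound, use $\|x_l-x_1\|^2\le2\|x_l\|^2+2\|x_1\|^2$. The Hessian is at most $\max(2J+4,\kappa_0+1)I=(\kappa_0+1)I$. Since $J\ge(\kappa_0-15)/2$ and $\kappa_0\ge47$, we have $(\kappa_0+1)/\mu\le\kappa_0+25=\kappa$. Thus Assumption 1 holds with $L=\kappa\mu$.

Let the data be noiseless with a common true weight vector, so that the minimizer $w^*$ is constant. Consider errors equal to $x$ at one leaf, $-x$ at the other, and zero elsewhere. They form an invariant subspace on which the Hessian acts as $I+B_t$. Start with $x=e_0$. By Lemma 3, a span method has $x\in e_0+\mathcal F_T$ after slot $T$, so $\langle x,v_T\rangle=q^T$. This proves the network version.

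**Theorem 2.** Let $\gamma=0$, $\beta>0$, $\kappa\ge72$ and $M=\lfloor(\kappa-28)/12\rfloor$. There exist a connected network of $6M+2$ nodes, noiseless data with one sample per node and slot, and an initial point, such that Assumptions 1 and 2 hold and every span method satisfies
$$\|w_T-w^*\|\ge q_*(\lambda,\kappa-25)^T\,\|w_0-w^*\|\qquad(1\le T<M).$$

## IV. The Decentralized Online Multistep Method

### A. Development of the Method

If $K_\lambda(q)>\kappa-1$, some vector $y$ shows that the construction (9) eventually violates the bound $L$. We turn that same vector into an algorithm of rate $q$. Fix $q$ and $y$ such that
$$\hat\kappa:=1+\frac{P_y(q)}{D_y(q)}>\kappa. \tag{11}$$
Put $\nu=L/\hat\kappa<\mu$ and define
$$a(z)=\frac{(1-qz)P_y(qz)}{(1-q)P_y(q)},\qquad c(z)=\frac{(1-qz)D_y(qz)}{(1-q)D_y(q)} .$$
Both are polynomials of degree at most $m+1$. Their coefficients satisfy $a_0=0$, $c_0>0$ and $\sum_ia_i=\sum_ic_i=1$.

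> **Algorithm 1.** Set $w_t=w_0$ for $t\le0$. In each slot $t\ge1$, every node $n$ performs these steps.
>
> 1. Update $R_n(t)$ and $p_n(t)$.
> 2. Broadcast $x_t^{(n)}=\sum_{i=1}^{m+1}a_iw_{t-i}^{(n)}$ to its neighbors.
> 3. Compute $g_t^{(n)}=R_n(t)x_t^{(n)}-p_n(t)+2\beta\sum_{l\in\Omega_n}(x_t^{(n)}-x_t^{(l)})$.
> 4. Output $w_t^{(n)}=c_0^{-1}\big(x_t^{(n)}-g_t^{(n)}/\nu-\sum_{i=1}^{m+1}c_iw_{t-i}^{(n)}\big)$.

In stacked form $g_t=A_tx_t-p_t$, which defines the algorithm on all of $\mathcal C$. For $m=0$ it is gradient descent.

### B. Convergence Analysis of Algorithm 1

The proof is a dissipation argument in the spirit of the multiplier analyses of time-varying gains [13] and of optimization algorithms [14]. Normalize $\|y\|=1$, and write $\|x\|_W^2=x^{\mathsf T}Wx$.

Suppose first that the minimizer is a constant $w^*$ for $t\ge1$. Define
$$s_t=q^{-t}(w_t-w^*),\qquad f_t=s_{t-1}-s_t,\qquad S_t=(L-\nu)(A_t-\nu I)^{-1}.$$
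Assumptions 1 and 2 give
$$I\preceq S_t\preceq\frac{L-\nu}{\mu-\nu}I,\qquad S_{t+1}\preceq\lambda^{-1}S_t. \tag{12}$$
Step 4 reads
$$\nu\sum_ic_i(w_{t-i}-w^*)=-(A_t-\nu I)(x_t-w^*).$$
Multiply by $q^{-t}$ and use $\nu P_y(q)=(L-\nu)D_y(q)$. With $Z$ denoting the unit delay, we get
$$S_t\,D_y(Z)f_t-E_y(Z)f_t=s_t+s_{t-1}\qquad(t\ge1). \tag{13}$$

Introduce the partial convolutions and weights
$$h_{t,j}=\sum_{i=j}^my_if_{t+j-i},\qquad W_{t,j}=\lambda^{-j}S_t-I,$$
with $h_{t,m+1}=0$. Then $h_{t,j}=y_jf_t+h_{t-1,j+1}$. Expanding the squares gives
$$\sum_{j=0}^m\lambda^{-j}\big(\|h_{t,j}\|_{S_t}^2-\|h_{t-1,j+1}\|_{S_t}^2\big)=\langle f_t,S_tD_y(Z)f_t\rangle .$$
The same identity holds with $\lambda,S_t,D_y$ replaced by $1,I,E_y$. Taking the inner product of (13) with $f_t$ therefore yields
$$\sum_{j=0}^m\big(\|h_{t,j}\|_{W_{t,j}}^2-\|h_{t-1,j+1}\|_{W_{t,j}}^2\big)=\|s_{t-1}\|^2-\|s_t\|^2. \tag{14}$$

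By (12), $W_{t,j}\succeq0$ and $W_{t,j+1}\succeq W_{t+1,j}$. Set
$$\Phi_t=\sum_{j=0}^{m-1}\|h_{t,j+1}\|_{W_{t+1,j}}^2\ge0.$$
The left side of (14) is at least $\Phi_t-\Phi_{t-1}$. Hence $\|s_t\|^2+\Phi_t$ is nonincreasing.

It remains to bound $\Phi_0$. For $t\le0$ we have $f_t=-(1-q)q^{-t}s_0$. Thus $h_{0,j}=-(1-q)\eta_js_0$, where $\eta_j=\sum_{i\ge j}y_iq^{i-j}$. Since $\eta_j=y_j+q\eta_{j+1}$,
$$D_y(q)=\sum_{j\ge0}\lambda^{-j}(\eta_j^2-q^2\eta_{j+1}^2)\ge(1-q^2)\sum_{j\ge0}\lambda^{-j}\eta_{j+1}^2 .$$
Using (12) and $P_y(q)\le(1+q)/(1-q)$, we obtain
$$\Phi_0\le\frac{L-\nu}{\mu-\nu}\cdot\frac{1-q}{1+q}\,D_y(q)\|s_0\|^2\le\frac\nu{\mu-\nu}\|s_0\|^2 .$$
Consequently,
$$\|w_T-w^*\|\le(1-\kappa/\hat\kappa)^{-1/2}q^T\|w_0-w^*\|. \tag{15}$$

Now let the minimizer move. For given Hessians, the iterates are linear in $w_0$ and the sequence $(w_t^*)$. Write this sequence as the constant $w_0$ plus steps $w_t^*-w_{t-1}^*$ that begin at the times $t\ge1$. The constant causes no error. The response to the step at time $t$ is a run started from rest at time $t-1$, on a shifted sequence that still satisfies both assumptions. Applying (15) to each step gives (2).

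By (3), condition (11) can be met with $q$ arbitrarily close to $q_*$. Theorem 1, with only $\delta_1$ nonzero, excludes every rate below $q_*$. We have reached the main result.

**Theorem 3.** Let $\gamma=0$ and let Assumptions 1 and 2 hold. Under (11), Algorithm 1 satisfies
$$\|w_T-w_T^*\|\le\Big(1-\frac\kappa{\hat\kappa}\Big)^{-1/2}\sum_{t=1}^Tq^{T-t+1}\delta_t .$$
For all $0<\lambda\le1$ and $\kappa>1$, the infimum of the rates of gradient methods on $\mathcal C$ is exactly $q_*(\lambda,\kappa)$.

### C. The Size of the Optimal Time Constant

Let $\tau_*=q_*/(1-q_*)$. We have $\Psi(q)=\tau/(1-\lambda q^2)$ and
$$\max\Big(\varepsilon,\frac1{1+\tau}\Big)\le1-\lambda q^2\le\varepsilon+\frac2\tau .$$
Substitution into (8) gives
$$\tau_*\ge\frac{\varepsilon(\kappa-1)}8,\qquad\tau_*(1+\tau_*)\ge\frac{\kappa-1}8,\qquad\tau_*\le\sqrt\kappa+\frac{\varepsilon\kappa}2 .$$

If $\lambda\to1$ and $\kappa\to\infty$, then $q_*\to1$. Lemma 2 and (8) give $8\Psi(q_*)\sim\kappa$, which means $8\tau_*^2\sim\kappa(\varepsilon\tau_*+2)$. Solving for $\tau_*$ completes the proof of the following statement.

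**Corollary 1.** On $\mathcal C$ with $\gamma=0$, we have $\tau_*=\Theta(\sqrt\kappa+\varepsilon\kappa)$, uniformly over $\lambda$ and $\kappa\ge2$. As $\lambda\to1$ and $\kappa\to\infty$ in any manner,
$$\tau_*\sim\frac{\varepsilon\kappa+\sqrt{\varepsilon^2\kappa^2+64\kappa}}{16}.$$
For $\lambda<1$, no gradient method improves the time constant $(\kappa-1)/2$ by a factor larger than $4/\varepsilon$. This factor is approached when $\varepsilon\to0$ and $\varepsilon^2\kappa\to\infty$.

**Remark 1.** Formula (3) joins the two classical rates. At $\lambda=1$, the bound (5) and the vectors $y_j=(-1)^j$ with $m\to\infty$ give $K_1(q)=4q/(1-q)^2$. Thus $q_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$: a Hessian that only increases within $[\mu I,LI]$ allows the same rate as a fixed one. As $\lambda\to0$, equation (4) shows that $\Gamma^{-1}\to\operatorname{diag}(1,0,\dots,0)$ uniformly in $m$ and $q$. Hence $K_\lambda(q)\to2q/(1-q)$ and $q_*\to(\kappa-1)/(\kappa+1)$.

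**Remark 2.** The constant in Theorem 3 grows as $\hat\kappa$ approaches $\kappa$. The optimal order, however, needs only two stored iterates and a small constant. Take $y=(1,-\lambda q)$ with $\Psi(q)=\kappa$. By (7), $\hat\kappa\ge2\kappa$, so (2) holds with $C=\sqrt2$ and $\tau\le\sqrt{2\kappa}+\varepsilon\kappa$. For $\kappa\ge2$ and a drift of $\delta$ per slot, the resulting error bound $\sqrt2\,\tau\delta$ is within an absolute factor of the limit $\tau_*\delta$ of the lower bound in Theorem 1.

## V. The Decentralized Online Sparse Method

### A. Development of the Method

We now allow $\gamma\ge0$ and drop Assumption 2. We keep Assumption 1 and the automatic relation $A_{t+1}\succeq\lambda A_t$, and suppose that $\lambda\ge3/4$. Set
$$\bar A_t=A_t-\tfrac\mu2I,\qquad G(w)=\tfrac\mu4\|w\|^2+\tfrac\gamma2\|w\|_1,\qquad\sigma=4\varepsilon+\frac1{\sqrt\kappa},\qquad\alpha=\frac1{4\sigma L}.$$
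We use the primal-dual iteration of [15], analyzed in the type of metric introduced in [16]. The dual error is measured by $\bar A_t^{-1}$, so a sudden increase of the Hessian cannot enlarge it. Let $\mathcal S_b$ denote entrywise soft thresholding at level $b$.

> **Algorithm 2.** Set $w_0=\xi_0=0$. In each slot $t\ge1$, compute
> $$\xi_t=\frac{\xi_{t-1}+\sigma(\bar A_tw_{t-1}-p_t)}{1+\sigma},\qquad w_t=\frac{\mathcal S_{\alpha\gamma/2}\big(w_{t-1}-\alpha(2\xi_t-\xi_{t-1})\big)}{1+\alpha\mu/2}.$$

Each node again needs one broadcast and one matrix-vector product per slot.

### B. Convergence Analysis of Algorithm 2

Let $\xi_t^*=\bar A_tw_t^*-p_t$, so that $-\xi_t^*\in\partial G(w_t^*)$. This inclusion also holds at time $0$ with $w_0^*=\xi_0^*=0$. We measure the change in the data by
$$\iota_1=-p_1,\qquad\iota_t=(A_t-A_{t-1})w_{t-1}^*-(p_t-p_{t-1})\quad(t\ge2).$$
Define
$$\|(x,z)\|_t^2=\alpha^{-1}\|x\|^2+2\langle x,z\rangle+\sigma^{-1}\|z\|_{\bar A_t^{-1}}^2 .$$
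Since $\alpha\sigma L=1/4$, this defines a norm, and
$$\frac3{4\alpha}\|x\|^2\le\|(x,z)\|_t^2\le\frac32\Big(\alpha^{-1}\|x\|^2+\sigma^{-1}\|z\|_{\bar A_t^{-1}}^2\Big). \tag{16}$$

Let $(x,z)$ and $(x',z')$ be the deviations of $(w_{t-1},\xi_{t-1})$ and $(w_t,\xi_t)$ from $(w_t^*,\xi_t^*)$. For some $\zeta\in\partial G(w_t)$, the updates read
$$\alpha^{-1}(x'-x)+(z'-z)=-(\zeta+\xi_t^*)-z',$$
$$(x'-x)+\sigma^{-1}\bar A_t^{-1}(z'-z)=x'-\bar A_t^{-1}z' .$$
Pair these with $x'$ and $z'$, respectively, and add. Strong convexity of $G$ gives $\langle\zeta+\xi_t^*,x'\rangle\ge\mu\|x'\|^2/2$. Therefore
$$\|(x',z')\|_t^2+\mu\|x'\|^2+2\|z'\|_{\bar A_t^{-1}}^2\le\|(x,z)\|_t^2 .$$

Because $A_t\preceq2\bar A_t$, we have $\bar A_{t+1}\succeq(1-2\varepsilon)\bar A_t$. Also $(\sigma^{-1}+2)(1-2\varepsilon)\ge\sigma^{-1}+\frac12$. Hence
$$\|(x',z')\|_{t+1}^2+\mu\|x'\|^2+\tfrac12\|z'\|_{\bar A_{t+1}^{-1}}^2\le\|(x,z)\|_t^2 .$$
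Since $\alpha\mu=1/(4\sigma\kappa)\le\sigma/4$, inequality (16) yields
$$\|(x',z')\|_{t+1}\le\bar q\,\|(x,z)\|_t,\qquad\bar q=\Big(1+\frac1{6\sigma\kappa}\Big)^{-1/2}. \tag{17}$$

Finally, put $\Delta w=w_t^*-w_{t-1}^*$ and $\Delta\xi=\xi_t^*-\xi_{t-1}^*$. Then $\iota_t=\Delta\xi-\bar A_t\Delta w$ and $\langle\Delta w,\Delta\xi\rangle\le-\mu\|\Delta w\|^2/2$. It follows that
$$\|\Delta\xi\|_{\bar A_t^{-1}}^2+\tfrac32\mu\|\Delta w\|^2\le\|\iota_t\|_{\bar A_t^{-1}}^2\le\frac2\mu\|\iota_t\|^2 .$$
As $\alpha/\sigma\le1/(4\mu)$, we get $\alpha\|(\Delta w,\Delta\xi)\|_t^2\le4\|\iota_t\|^2/(3\mu^2)$. Combining this with (17), the triangle inequality and (16) gives the last theorem.

**Theorem 4.** Let $\gamma\ge0$ and $\lambda\ge3/4$. Suppose that Assumption 1 holds and that $A_{t+1}\succeq\lambda A_t$. Then Algorithm 2 satisfies
$$\|w_T-w_T^*\|\le\frac4{3\mu}\sum_{t=1}^T\bar q^{\,T-t+1}\|\iota_t\|,\qquad\frac{\bar q}{1-\bar q}\le13(\sqrt\kappa+4\varepsilon\kappa).$$

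**Remark 3.** This bound uses $\|\iota_t\|$ in place of $\delta_t$, but no gradient method can satisfy it with a rate below $q_*$ and a dimension-free constant. To see this, fix $\gamma$ and $T$, and use the instance of Theorem 1 with only $\delta_1$ nonzero. The $l_1$ term moves each minimizer by at most $\gamma\sqrt d/(2\mu)$. Hence $\|\iota_1\|\le L\delta_1$, while the later $\iota_t$ are bounded independently of $\delta_1$. Letting $\delta_1\to\infty$ and then $T\to\infty$ proves the claim. For $\kappa\ge2$, the time constant in Theorem 4 thus has the optimal order. We have not determined the exact rate when $\gamma>0$ or when Assumption 2 is dropped.

## VI. Numerical Evaluation

Table I evaluates the bounds at $\lambda=0.995$, the value used in [1], with $\gamma=0$. The entries come from the formulas above and are not simulations. The lower bounds use (8) and are rounded down. The last column uses (7) and (11) and is rounded up.

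**Table I. Time constants, in slots.**

| $\kappa$ | Best fixed gradient step | Optimum for a fixed Hessian | Lower bound on $\tau_*$ | Algorithm 1, $m=1$ |
|---|---|---|---|---|
| $10^4$ | $\approx5\times10^3$ | 49.5 | 52 | 77 |
| $10^6$ | $\approx5\times10^5$ | 499.5 | 900 | 1,575 |
| $10^8$ | $\approx5\times10^7$ | 4,999.5 | 62,800 | 126,100 |

At $\kappa=10^4$, one additional stored iterate recovers most of the acceleration available for a fixed Hessian. At $\kappa=10^8$, forgetting makes every gradient method more than twelve times slower in the worst case than the fixed-Hessian optimum.

## VII. Conclusion

We determined how far the gradient step of [1] can be accelerated in the worst case. For quadratic costs under Assumptions 1 and 2, a single Rayleigh quotient gives both the norm of the hardest Hessians and the coefficients of methods that approach the optimal rate. The optimal time constant is of order $\sqrt\kappa$ when the memory $1/(1-\lambda)$ is at least of that order, and of order $(1-\lambda)\kappa$ otherwise. Under Assumption 1 and $\lambda\ge3/4$, the same order is attainable for the sparse multitask problem without matrix inversion.
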